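# A Voted Entropic Dual Averaging Method with an Optimal Mistake Bound for Every Weight Profile

Claude

*Autonomous unpublished manuscript*

## Abstract

The voted regularized dual averaging (VRDA) method has a mistake bound whose complexity term is $2R^2\|u\|_2^2$, where $R$ bounds the feature differences and $u$ is a reference predictor. We present a deterministic algorithm that, under the same assumptions, replaces this term by

$$\min\Big\{\tfrac32R^2\|u\|_2^2,\ \ 60\sum_l\log\big(1+R^2(u^{(l)})^2\big)\Big\}.$$

The new term is smaller for every nonzero $u$, and exponentially smaller when $u$ has a few large weights. The bound requires no tuning and depends on neither the dimension nor the number of candidates. For algorithms that predict with a single weight vector, we obtain the term $\sum_l\min\{R^2(u^{(l)})^2,R|u^{(l)}|\}$, together with $L_1$ regularization and a sparsity guarantee. Matching lower bounds show that both terms are optimal, up to absolute constants, for every list of weight magnitudes.

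## 1 Introduction

Mistake-driven training of linear models is a standard tool for reranking in natural language processing (Collins 2002). Gao et al. (2013) combined it with regularized dual averaging (Xiao 2010) to obtain sparse models, and Xu et al. (2013) treated the binary case. Their main theorem states that VRDA, with a learning rate tuned to a predictor $u$, makes

$$M\le\left(\sqrt{\frac{L(u)}{1-\lambda\Delta(u)}}+\frac{\sqrt2R\|u\|_2}{1-\lambda\Delta(u)}\right)^2\tag{1}$$

mistakes. Here $L(u)$ is the hinge loss of $u$, and $\lambda\Delta(u)<1$ measures the effect of regularization. Like the perceptron bound, (1) charges the square of each weight. A predictor with one large weight therefore costs as much as a dense predictor of the same length.

In this paper we show that the correct charge for a weight $t$ is $\log(1+R^2t^2)$. It is attained by an algorithm that we call voted entropic dual averaging (VEDA). VEDA performs dual averaging over distributions of predictors and compares candidates by pairwise votes. If the data is separable with margin $\gamma$ by a predictor with $s$ nonzero weights, VEDA makes at most $60s\log(1+R^2/(s\gamma^2))$ mistakes in any dimension, without knowing $s$ or $\gamma$.

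We also give a centroid version (CEDA) which, like VRDA, predicts with one sparse weight vector. It satisfies a bound of the form (1) in which a weight $t$ is charged $\min\{R^2t^2,R|t|\}$. We prove that neither charge can be improved within its class of algorithms, on separable or inseparable data. Finally, an example with three features shows that no choice of parameters gives VRDA itself either guarantee.

## 2 Notation and Background

We work in the reranking setting of Gao et al. (2013), which has three components:

- A sequence of inputs $x_1,\dots,x_m$. Repetitions are allowed, so several passes over a training set are covered.
- For each $x_i$, a finite candidate list $\mathrm{GEN}(x_i)$ containing an oracle candidate $y_i^*$.
- A feature mapping $\phi$ into $\mathbb R^d$ such that, for a known $R$,

$$\|\phi(x_i,y_i^*)-\phi(x_i,y)\|_2\le R\quad\text{for all } i \text{ and } y\in\mathrm{GEN}(x_i).\tag{2}$$

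The learner selects a candidate and then sees $y_i^*$. It makes a *mistake* if the two differ. A learner is *linear* if it fixes a vector $w$ before seeing each sample and selects the first candidate that maximizes $w^T\phi(x_i,y)$.

Let $M$ be the number of mistakes, and let $i(k)$ index the sample of the $k$-th mistake. We set

$$\mathrm{loss}_i(u)=\max_{y\ne y_i^*}\big(1-u^T(\phi(x_i,y_i^*)-\phi(x_i,y))\big)_+,\qquad L(u)=\sum_{k=1}^M\mathrm{loss}_{i(k)}(u),$$

where $t_+=\max\{t,0\}$. We say that $u$ *separates* the data if all of its losses vanish. For a linear learner whose $k$-th mistake is made by $w_k$, the relative strength of regularization is

$$\Delta(u)=\|u\|_1-\frac1M\sum_{k=1}^M\|w_k\|_1 .$$

The regularization weight $\lambda$ is kept outside $\Delta$, so that (1) counts it once.

Our bounds use two measures of complexity, with natural logarithms:

$$\Lambda(u)=\sum_{l=1}^d\log\big(1+R^2(u^{(l)})^2\big),\qquad H(u)=\sum_{l=1}^d\min\big\{R^2(u^{(l)})^2,\ R|u^{(l)}|\big\}.$$

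A comparison of terms gives

$$\Lambda(u)\le H(u)\le\min\{R^2\|u\|_2^2,\ R\|u\|_1\}.$$

For $0<p\le2$ and $s\ge\|u\|_0$ we also have

$$\Lambda(u)\le\frac2p\big(R\|u\|_p\big)^p,\qquad\Lambda(u)\le s\log\Big(1+\frac{R^2\|u\|_2^2}{s}\Big).\tag{3}$$

The first inequality follows from $(1+t^2)^{p/2}\le1+|t|^p$, and the second from Jensen's inequality.

## 3 The Voted Entropic Dual Averaging Method

We first state the two algorithms, then relate them to earlier work, and then give their guarantees.

### 3.1 The Algorithms

The algorithms and proofs are written for $R=1$. In general one divides $\phi$ and $\lambda$ by $R$, which multiplies predictors by $R$ and leaves $L$ and $\lambda\Delta$ unchanged.

We use two product distributions on $\mathbb R^d$. The Student prior $\mu_S$ and the Laplace prior $\mu_L$ have coordinate densities

$$\frac{2}{\pi(1+t^2)^2}\qquad\text{and}\qquad\frac1{\sqrt2}e^{-\sqrt2|t|},$$

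respectively. Both densities have mean zero and variance one. For $c\ge1$ define

$$F_c(t)=\begin{cases}e^t,&t\le0,\\ 1+(1-e^{-ct})/c,&t>0,\end{cases}\qquad f_c=\log F_c.$$

At its $k$-th mistake, each algorithm stores a vector $z_k=\phi(x_i,y_i^*)-\phi(x_i,y')$ for some $y'\ne y_i^*$. Given step sizes $\alpha_j>0$, the accumulated *gain* of a predictor $w$ is

$$G_k(w)=\sum_{j=1}^k\frac{f_c(\alpha_jw^Tz_j)}{\alpha_j},\qquad G_0=0.\tag{4}$$

For a prior $\mu$ we write

$$J(G,\theta,\alpha)=\frac1\alpha\log E_{w\sim\mu}\exp\big(\alpha(G(w)-\theta^Tw)\big).$$

**The voted version.** For $n=1,2,\dots$, let $G_{n,k}$ be the gain (4) with $c=1$ and step sizes $\alpha_{n,j}=\sqrt{n/j}$. Let $S_k=z_1+\dots+z_k$. After $k-1$ mistakes, the *vote* on a feature difference $z$ is

$$V_k(z)=2S_{k-1}^Tz+\frac{\varepsilon k}2\sum_{n\ge1}2^{-n}\,E_{w\sim\mu_S}\Big[e^{\alpha_{n,k}G_{n,k-1}(w)}\big(F_1(\alpha_{n,k}w^Tz)-1\big)\Big].\tag{5}$$

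Each integrand is bounded by $2^k$ in absolute value, so the series converges. We say that $y$ *beats* $y'$ if $V_k(\phi(x,y)-\phi(x,y'))>0$. The function $F_1-1$ is odd, so $V_k$ is odd, and at most one candidate beats all the others.

> **Input:** $\varepsilon\in(0,1]$.
> **Initialization:** $k=1$.
> **Algorithm:** for each sample $x_i$,
> 1. Select the candidate that beats all others. If there is none, select the first candidate.
> 2. On a mistake, find $y'\ne y_i^*$ that $y_i^*$ does not beat, store $z_k=\phi(x_i,y_i^*)-\phi(x_i,y')$, and increase $k$ by one.

Figure 1. The VEDA algorithm.

The candidate $y'$ exists, since otherwise $y_i^*$ would have been selected. It need not be the candidate that was selected. Every update thus satisfies $V_k(z_k)\le0$, however long the list is.

**The centroid version.** Here we use the prior $\mu_L$ and the gain (4) with $c=4$. After $k-1$ mistakes, define

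$$\theta_k=\operatorname*{argmin}_{\|\theta\|_\infty\le k\lambda}J(G_{k-1},\theta,\alpha_k),\qquad q_k(w)\propto\mu_L(w)\,e^{\alpha_k(G_{k-1}(w)-\theta_k^Tw)},\qquad w_k=E_{q_k}w.\tag{6}$$

Appendix B shows that these objects exist.

> **Inputs:** $\lambda\ge0$ and step sizes $\alpha_1\ge\alpha_2\ge\dots>0$.
> **Initialization:** $k=1$.
> **Algorithm:** for each sample $x_i$,
> 1. Select the first $\hat y$ that maximizes $w_k^T\phi(x_i,y)$, with $w_k$ from (6).
> 2. On a mistake, store $z_k=\phi(x_i,y_i^*)-\phi(x_i,\hat y)$ and increase $k$ by one.

Figure 2. The CEDA algorithm.

With a standard Gaussian prior and the identity in place of $f_c$, rule (6) would soft-threshold $S_{k-1}$ at level $k\lambda$ and scale the result by $\alpha_k$. This is the VRDA update, up to a shift of the index. The improvement comes from using a prior with heavier tails together with a gain that saturates.

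### 3.2 Comparisons with Related Work

The perceptron satisfies $M\le L(u)+R\|u\|_2\sqrt M$ (see Mohri and Rostamizadeh 2013), so the factor $\sqrt2$ in (1) was already avoidable for $\lambda=0$. Cutting-plane learners depend logarithmically on the margin, but linearly on $d$ (Maass and Turán 1994). Winnow (Littlestone 1988) and its relatives assume an $L_\infty$ bound on the features, and their guarantees are not comparable with bounds based on (2).

The strongest subquadratic results that we know come from recent work on convex optimization in nondual geometries. Bullins et al. (2026) determined the sequential fat-shattering dimension of $L_p$ balls up to logarithmic factors. Martínez-Rubio and Guzmán (2026) constructed points of nested convex sets that move little in total. They built on the Steiner point analysis of Bubeck et al. (2020); see also Loginov et al. (2026).

Applied to the set of separating predictors, these results give $\tilde O((R\|u\|_p)^p)$ mistakes for $1\le p<2$. This application assumes separable data and a known $p$ and radius, and it hides logarithms of $d$. By (3), Theorem 1 removes all logarithmic factors, covers every $p\in(0,2]$ and every radius at once, and allows inseparable data with coefficient one on the loss. Table 1 lists the bounds.

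| Method | Mistakes when $u$ separates the data |
|---|---|
| VRDA, $\lambda=0$ | $2R^2\lVert u\rVert_2^2$ |
| Perceptron | $R^2\lVert u\rVert_2^2$ |
| Cutting planes | $O(d\log(2+R\lVert u\rVert_2))$ |
| Nested convex sets, $1\le p<2$ | $(R\lVert u\rVert_p)^p\,\mathrm{polylog}(d,R\lVert u\rVert_p)$ |
| CEDA, $\lambda=0$ (Theorem 2) | $30H(u)$ |
| VEDA (Theorem 1) | $60\Lambda(u)$ |

Table 1. Mistake bounds under assumption (2).

The closest work in technique is that of Dalalyan and Tsybakov (2008) and Gerchinovitz (2013) on regression with square loss. We take from them the heavy-tailed product prior and the comparison with its translate. Their argument can be adapted to binary separable data, where it gives a bound of order $\sum_l\log(1+R|u^{(l)}|)$. That sum is linear in the small weights, so it can exceed the perceptron bound by a factor of order $\sqrt d$.

Several other ingredients are also known:

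- Weighted voting goes back to Littlestone and Warmuth (1994), and mixing over learning rates follows Koolen and van Erven (2015).
- Langford and Shawe-Taylor (2002) analyzed margins by randomly perturbing a predictor. Long and Wu (2004) proved mistake bounds in terms of relative entropy.
- Van der Hoeven et al. (2018) describe gradient methods as means of exponential weights.
- Cuts through a centroid, and their analysis by Grünbaum's inequality, appear in Bertsimas and Vempala (2004). Gilad-Bachrach et al. (2004) used the same geometry for Bayes point classifiers.

### 3.3 Formal Properties

Our results answer four questions:

1. How far can the complexity term in (1) be reduced?
2. What can be achieved with one sparse weight vector?
3. Are the resulting bounds optimal?
4. What do they imply for unseen samples?

The first answer is our main theorem (see Appendix A for the proof).

**Theorem 1** *Assume (2) and let $0<\varepsilon\le1$. Define*

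$$K(u)=\min\big\{(1+\varepsilon)R^2\|u\|_2^2,\ \ 40\Lambda(u)+20\log(15/\varepsilon)\big\}.$$

*The number of mistakes of VEDA satisfies $M\le L(u)+\sqrt{MK(u)}$ for every $u\in\mathbb R^d$. Consequently,*

$$M\le\inf_u\Big(\sqrt{L(u)}+\sqrt{K(u)}\Big)^2.\tag{7}$$

*For $\varepsilon=1/2$ we have $K(u)\le\min\{\frac32R^2\|u\|_2^2,\ 60\Lambda(u)\}$.*

For $\lambda=0$, bound (1) has the form (7) with $2R^2\|u\|_2^2$ in place of $K(u)$. By (3), the improvement takes three forms.

*The dense case.* If all weights are at most $1/R$ in magnitude, the bound has the same order as (1). Its constant approaches that of the perceptron as $\varepsilon\to0$.

*The compressible case.* If $\|u\|_p\le B$ for a fixed $p<2$, the complexity term is $O((RB)^p)$ rather than $O((RB)^2)$.

*The sparse case.* If $u$ has $s$ nonzero weights and $\gamma=1/\|u\|_2$, the complexity term is $O(s\log(1+R^2/(s\gamma^2)))$. Finding the relevant features costs no factor of $\log d$.

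The second answer retains the regularization factor of (1). It is proved in Appendix B.

**Theorem 2** *Assume (2), and suppose that CEDA makes $M\ge1$ mistakes. For every $u$,*

$$\big(1-\lambda\Delta(u)\big)M\le L(u)+\frac{3H(u)}{2\alpha_M}+5\sum_{k=1}^M\alpha_k.\tag{8}$$

*In particular, let $\alpha_k=\sqrt{3h/(20k)}$ for some $h>0$. Then every $u$ with $H(u)\le h$ and $\lambda\Delta(u)<1$ satisfies*

$$M\le\left(\sqrt{\frac{L(u)}{1-\lambda\Delta(u)}}+\frac{\sqrt{60h}}{1-\lambda\Delta(u)}\right)^2.\tag{9}$$

*If $\lambda>0$ and the step sizes are constant or proportional to $1/\sqrt k$, then $w_k$ has at most $(1+7/\sqrt k)^2R^2/\lambda^2$ nonzero weights.*

Taking $h=R\|u\|_1$ makes the complexity term linear in the norm that is regularized. With $\alpha_k=1/10$ and $\lambda=0$, (8) gives $M\le2L(u)+30H(u)$ for all $u$ at once. With $\alpha_k=1/10$ and $\lambda=1/(4B)$, it gives $M\le4L(u)+60RB$ whenever $\|u\|_1\le B$, and every predictor has $O(R^2B^2)$ nonzero weights. If all weights of $u$ are below $1/R$, the constant in (9) is worse than that in (1).

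For the third question, call any finite list of weights $a$ a *profile*. Let $\mathcal U_d(a)$ be the set of vectors in $\mathbb R^d$ obtained by padding $a$ with zeros, permuting coordinates and changing signs. Both $\Lambda$ and $H$ are constant on this set. Appendix C proves the following.

**Theorem 3** *For every profile $a$ and every $R>0$ there is a dimension $d$ such that the following statements hold. All sequences satisfy (2) and have two candidates per sample.*

*(a) Every learner, even a randomized one, makes at least $(\Lambda(a)-1)/4$ expected mistakes on some sequence separated by a member of $\mathcal U_d(a)$.*

*(b) Every deterministic linear learner makes at least $(H(a)-1)/2$ mistakes on some such sequence.*

*(c) Let $m\ge\Lambda(a)\ge5$. For every deterministic learner there are a sequence of length $m$ and a vector $u\in\mathcal U_d(a)$ with $M=m$ and $M\ge L(u)+\sqrt{M\Lambda(a)/30}$.*

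*(d) Let $\Lambda(a)\ge5$ and $m\ge H(a)$. For every deterministic linear learner, the same holds with $M\ge L(u)+10^{-3}\sqrt{MH(a)}$.*

Consider any dimension-free guarantee that depends only on $R$, the hinge loss and the magnitudes of the weights. Theorem 3 shows that it cannot improve the order of Theorem 1, even on a single family of profiles. The same holds for Theorem 2 among deterministic linear learners. On separable data with $\Lambda\ge5$, the ratio $H/\Lambda$ is therefore the price of predicting with one weight vector, up to a constant.

For the last question we use the conversion of Freund and Schapire (1999). Run VEDA on $m$ samples. Label a test input by a plurality vote of the $m+1$ rules held after $0,1,\dots,m$ samples.

**Theorem 4** *If the samples are i.i.d. and satisfy (2), the plurality vote misses the oracle candidate of a fresh sample with probability at most*

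$$\frac2{m+1}\,E\Big[\inf_u\big(\sqrt{L(u)}+\sqrt{K(u)}\big)^2\Big],$$

*where $L$ refers to a run on $m+1$ samples.*

*Proof.* If the plurality is wrong, at least half of the rules are wrong. The rule held after $t$ samples has the same error probability on the fresh sample as on sample $t+1$. The expected number of wrong rules is thus $E[M]$. Markov's inequality and (7) give the claim. ∎

## 4 An Example with Three Features

We now show that a change of algorithm is necessary. Let $R=1$ and $u=(b,0,0)$ with $b\ge8$. Each sample has two candidates, with the oracle listed second, and is described by its feature difference $z$. A linear learner errs exactly when $w^Tz\le0$. After $k$ mistakes, VRDA with hinge loss uses a positive multiple of $S_k$ soft-thresholded at $k\lambda$.

If $\lambda\ge1/b$, repeating $z=(1/b,0,0)$ keeps the predictor at zero, and VRDA errs forever.

If $\lambda<1/b$, start with $z_1=(1/b,\ \lambda+\frac12,\ \lambda)$ and then alternate between

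$$\big(1/b,\ \lambda-\tfrac12,\ \lambda+\tfrac12\big)\quad\text{and}\quad\big(1/b,\ \lambda+\tfrac12,\ \lambda-\tfrac12\big).$$

All of these vectors have norm at most one and satisfy $u^Tz=1$. After $k\ge1$ consecutive mistakes, the thresholded sum is $(k/b-k\lambda,\frac12,0)$ for odd $k$ and $(k/b-k\lambda,0,\frac12)$ for even $k$. Its inner product with the next sample is at most $k/b^2-3/16$.

Hence, for any $\lambda$ and any learning rate, VRDA can be forced to make at least $3b^2/16$ mistakes. On the same data, CEDA with $\lambda=0$ and $\alpha_k=1/10$ makes at most $30b$ mistakes. VEDA with $\varepsilon=1/2$ makes at most $60\log(1+b^2)$.

## 5 Conclusion

Under the assumptions of the VRDA theorem, we have determined the optimal complexity term for every weight profile, up to absolute constants. It is $\Lambda(u)$ for general learners and $H(u)$ for deterministic linear learners, and the latter is compatible with $L_1$ regularization and sparse predictors.

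These results concern the number of mistakes, and both algorithms are more expensive than VRDA. Appendix B.3 gives a randomized polynomial-time version of CEDA for $\lambda=0$. We do not know a polynomial-time implementation of VEDA, and we have not evaluated either algorithm empirically.

## Appendix A. The Proof of Theorem 1

Throughout the appendices $R=1$. For either algorithm, the definition of the loss gives

$$M-L(u)\le\sum_{k=1}^M\min\{1,u^Tz_k\}.\tag{A.1}$$

We also use the following elementary fact. For $\kappa>0$ and $b,L\ge0$,

$$\kappa M\le L+b\sqrt M\quad\text{implies}\quad\sqrt M\le\sqrt{L/\kappa}+b/\kappa.\tag{A.2}$$

### A.1 Comparison with a translated prior

For a prior $\mu$ and $\xi\sim\mu$, let $D(u)=E\log\big(\mu(\xi)/\mu(\xi+u)\big)$. This is the relative entropy of the law of $u+\xi$ with respect to $\mu$.

**Lemma 1** *For $\mu_S$ we have $D(u)\le2\Lambda(u)$. For $\mu_L$ we have $D(u)\le\min\{\|u\|_2^2,\frac32H(u)\}$.*

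*Proof.* Since $D$ is a sum over coordinates, it suffices to consider a scalar shift $t$. For the Student density, Jensen's inequality and symmetry give

$$D(t)=2E\log\frac{1+(\xi+t)^2}{1+\xi^2}\le2\log\Big(1+E\frac{2t\xi+t^2}{1+\xi^2}\Big)\le2\log(1+t^2).$$

For the Laplace density, put $b=\sqrt2|t|$. Direct integration gives

$$D(t)=b+e^{-b}-1\le\min\{b^2/2,\ b\}=\min\{t^2,\sqrt2|t|\}.\qquad∎$$

**Lemma 2** *Let $\mu$ be either prior, and let $G_k$ be given by (4) with $\|z_j\|_2\le1$. For all $u$, $\theta$ and $\alpha>0$,*

$$J(G_k,\theta,\alpha)\ge\sum_{j=1}^k\min\{1,u^Tz_j\}-\theta^Tu-(c+1)\sum_{j=1}^k\alpha_j-\frac{D(u)}\alpha .$$

*Proof.* The function $f_c$ is increasing, concave and continuously differentiable, and $f_c(t)=t$ for $t\le0$. For $t>0$ we have $F_c\ge1$, $0<F_c'\le1$ and $-c\le F_c''<0$. Hence $f_c''=F_c''/F_c-(F_c'/F_c)^2\ge-(c+1)$, and

$$f_c(t)\ge t-\tfrac{c+1}2\,t_+^2\quad\text{for all }t.$$

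Let $\xi\sim\mu$ and $b_j=\min\{1,u^Tz_j\}$. Since $f_c$ is increasing and $b_j\le1$,

$$\frac{f_c(\alpha_j(u+\xi)^Tz_j)}{\alpha_j}\ge\frac{f_c(\alpha_j(b_j+\xi^Tz_j))}{\alpha_j}\ge b_j+\xi^Tz_j-\tfrac{c+1}2\alpha_j(1+\xi^Tz_j)^2 .$$

The variable $\xi^Tz_j$ has mean zero and variance $\|z_j\|_2^2\le1$, whatever the dimension. The right side therefore has expectation at least $b_j-(c+1)\alpha_j$. Finally, a change of measure and Jensen's inequality give

$$J(G_k,\theta,\alpha)\ge E\big[G_k(u+\xi)-\theta^T(u+\xi)\big]-D(u)/\alpha .$$

Combining the two estimates proves the lemma. ∎

### A.2 The potential

With expectations under $\mu_S$, define for $k\ge1$

$$Z_{n,k}=Ee^{\alpha_{n,k}G_{n,k}},\qquad\tilde Z_{n,k}=Ee^{\alpha_{n,k}G_{n,k-1}},\qquad P_k=\|S_k\|_2^2+\frac{\varepsilon k}2\sum_{n\ge1}2^{-n}Z_{n,k}.$$

Set $Z_{n,0}=1$ and $P_0=0$. We claim that

$$k\tilde Z_{n,k}\le(k-1)Z_{n,k-1}+2.\tag{A.3}$$

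For $k=1$ the left side equals one. For $k\ge2$, let $\beta=\sqrt{(k-1)/k}$, so that $\alpha_{n,k}=\beta\alpha_{n,k-1}$. Jensen's inequality gives $\tilde Z_{n,k}\le Z_{n,k-1}^\beta$. Moreover,

$$\max_{Z\ge0}\,(Z^\beta-\beta^2Z)=(1-\beta)\,\beta^{-\beta/(1-\beta)}\le e(1-\beta),$$

because $\beta\log(1/\beta)\le1-\beta$. Multiply by $k$. Since $k\beta^2=k-1$ and $ek(1-\beta)=e/(1+\beta)<2$, we obtain (A.3).

By (4),

$$Z_{n,k}-\tilde Z_{n,k}=E\Big[e^{\alpha_{n,k}G_{n,k-1}(w)}\big(F_1(\alpha_{n,k}w^Tz_k)-1\big)\Big].$$

Combining this identity with (5) and (A.3) yields

$$P_k\le P_{k-1}+\|z_k\|_2^2+\varepsilon+V_k(z_k)\le P_{k-1}+1+\varepsilon .$$

Thus $P_M\le(1+\varepsilon)M$. The theorem is trivial for $M=0$, so let $M\ge1$. Every term of $P_M$ is nonnegative, and therefore

$$\|S_M\|_2^2\le(1+\varepsilon)M,\qquad Z_{n,M}\le2^{n+2}/\varepsilon\quad\text{for all }n.\tag{A.4}$$

### A.3 The mistake bound

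By (A.1) and the first part of (A.4),

$$M-L(u)\le u^TS_M\le\sqrt{(1+\varepsilon)\|u\|_2^2\,M}.$$

Next, apply Lemma 2 to $G_{n,M}$ with $c=1$, $\theta=0$ and $\alpha=\alpha_{n,M}$. Let $A=2\Lambda(u)+\log(4/\varepsilon)$. Using (A.1), Lemma 1, (A.4) and $\sum_{k\le M}\alpha_{n,k}\le2\sqrt{nM}$, we get

$$M-L(u)\le\sqrt{\frac Mn}\,\big(A+n\log2\big)+4\sqrt{nM}\le\sqrt M\Big(\frac A{\sqrt n}+5\sqrt n\Big).$$

For $n=\lceil A/5\rceil$, the square of the last bracket is

$$A^2/n+10A+25n\le20A+25\le40\Lambda(u)+20\log(15/\varepsilon).$$

This proves $M\le L(u)+\sqrt{MK(u)}$, and (7) follows from (A.2).

Finally, let $\varepsilon=1/2$. If $\Lambda(u)\ge4$, then $40\Lambda(u)+20\log30\le60\Lambda(u)$. If $\Lambda(u)\le4$, then $\|u\|_2^2\le e^{\Lambda(u)}-1\le14\Lambda(u)$, so $K(u)\le21\Lambda(u)$. ∎

## Appendix B. The Proof of Theorem 2

We use the following standard facts (Grünbaum 1960; Lovász and Vempala 2007).

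- A log-concave probability density has exponentially decaying tails.
- Its one-dimensional marginals, and their distribution functions, are log-concave.
- A real random variable $X$ with a log-concave density satisfies $\Pr(X\le EX)\ge1/e$.

### B.1 A soft cut through the centroid

**Lemma 3** *If a real random variable $X$ has a log-concave density and $EX\le0$, then $EF_4(X)\le1$.*

*Proof.* Since $F_4$ is increasing, we may shift $X$ so that $EX=0$. Let $p=\Pr(X\le0)\in[1/e,1)$ and $\nu=EX_+=E(-X)_+>0$.

For $t\ge0$ we have $(1-e^{-4t})/4\le t/(1+2t)$, which is equivalent to $\tanh2t\le2t$. The function $t/(1+2t)$ is concave. Jensen's inequality, conditional on $X>0$, gives

$$E\big[(F_4(X)-1)\mathbf 1_{X>0}\big]\le\frac{\nu}{1+2\nu/(1-p)}.\tag{B.1}$$

For $t\ge0$, let $Q(t)=\Pr(X\le-t)$ and $Q_0(t)=pe^{-pt/\nu}$. Both functions equal $p$ at zero and have integral $\nu$. Since $\log(Q/Q_0)$ is concave, there is $t_0\ge0$ such that $Q\ge Q_0$ before $t_0$ and $Q\le Q_0$ after it. Thus $\int_0^\infty(e^{-t}-e^{-t_0})(Q-Q_0)\,dt\ge0$, and

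$$E\big[(1-F_4(X))\mathbf 1_{X\le0}\big]=\int_0^\infty e^{-t}Q(t)\,dt\ge\int_0^\infty e^{-t}Q_0(t)\,dt=\frac\nu{1+\nu/p}.\tag{B.2}$$

As $p>1/3$, we have $1/p\le2/(1-p)$. The right side of (B.2) is then at least that of (B.1), which proves the lemma. ∎

### B.2 Mistakes and sparsity

The map $\theta\mapsto J(G_{k-1},\theta,\alpha_k)$ is finite at zero and strictly convex on its domain. It is lower semicontinuous by Fatou's lemma. It therefore has a unique minimizer $\theta_k$ on the cube in (6).

The density $q_k$ is log-concave, because $G_{k-1}$ is concave. Its exponential tails imply that $J$ is finite and differentiable near $\theta_k$, with gradient $-w_k$ at $\theta_k$. By first-order optimality, $\theta_k$ maximizes $w_k^T\theta$ over the cube. Hence

$$w_k^T\theta_k=k\lambda\|w_k\|_1,\qquad\text{and}\qquad|\theta_k^{(l)}|=k\lambda\ \text{ whenever }\ w_k^{(l)}\ne0.\tag{B.3}$$

Put $\theta_0=0$, $\alpha_0=\alpha_1$ and $J_k=J(G_k,\theta_k,\alpha_k)$, so that $J_0=0$. We claim that

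$$J_k\le J(G_{k-1},\theta_k,\alpha_k)\le J(G_{k-1},\theta_{k-1},\alpha_k)-\lambda\|w_k\|_1\le J_{k-1}-\lambda\|w_k\|_1.\tag{B.4}$$

The three inequalities are justified as follows.

1. The difference between the first two quantities is $\alpha_k^{-1}\log E_{q_k}F_4(\alpha_kw^Tz_k)$. A mistake implies $w_k^Tz_k\le0$, so the difference is nonpositive by Lemma 3. If $z_k=0$, it is zero.
2. The second inequality follows from convexity in $\theta$. Indeed, (B.3) and $\|\theta_{k-1}\|_\infty\le(k-1)\lambda$ give $w_k^T(\theta_k-\theta_{k-1})\ge\lambda\|w_k\|_1$.
3. The third holds because $J$ is nondecreasing in $\alpha$, by Jensen's inequality.

Summing (B.4) gives $J_M\le-\lambda\sum_k\|w_k\|_1$. On the other hand, Lemmas 1 and 2 and (A.1) give

$$J_M\ge M-L(u)-M\lambda\|u\|_1-5\sum_{k=1}^M\alpha_k-\frac{3H(u)}{2\alpha_M}.$$

Together these prove (8). For $\alpha_k=\sqrt{3h/(20k)}$ and $H(u)\le h$, each of the last two terms of (8) is at most $\sqrt{15hM}$. Then (9) follows from (A.2).

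We turn to sparsity. The last two inequalities in (B.4) do not involve $z_k$. Hence $J(G_{k-1},\theta_k,\alpha_k)\le0$ for every $k\le M+1$. Both step size schedules in the theorem satisfy $\sum_{j<k}\alpha_j\le2k\alpha_k$. If $\theta_k\ne0$, apply Lemmas 1 and 2 with $u=-t\theta_k/\|\theta_k\|_2$ and $t>0$. This gives

$$0\ge-tk+t\|\theta_k\|_2-10k\alpha_k-t^2/\alpha_k .$$

The choice $t=\alpha_k\sqrt{10k}$ yields $\|\theta_k\|_2\le k+2\sqrt{10k}\le k+7\sqrt k$. By (B.3), $\|w_k\|_0\,k^2\lambda^2\le\|\theta_k\|_2^2$, which completes the proof. ∎

### B.3 Approximate centroids

Let $\lambda=0$ and $\alpha_k=1/10$. Replace $w^Tz_j$ by $w^Tz_j-\frac14$ in (4), and predict with any $\hat w_k$ such that $\|\hat w_k-w_k\|_2\le\frac14$. A mistake implies $w_k^Tz_k-\frac14\le0$, so (B.4) still holds. Lemma 2 loses $\frac14$ per term. We obtain

$$M\le4L(u)+60H(u)\quad\text{for all }u.$$

Here $\log q_k$ is concave and $(k+\sqrt{2d})$-Lipschitz. The modified Lemma 2 at $u=0$, together with $F_4\le5/4$, gives $q_k\le e^k\mu_L$. Restricting $q_k$ to a suitable cube of side $O(k+\log d)$ therefore moves its mean by at most $1/8$.

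A density on a cube with a concave, Lipschitz logarithm can be sampled to total variation error $\delta$ in time polynomial in the dimension, the side, the Lipschitz constant and $1/\delta$ (Applegate and Kannan 1991; Lovász and Vempala 2007). Averaging such samples produces $\hat w_k$ with failure probability at most $\delta/(k(k+1))$, using $\mathrm{poly}(d,k,1/\delta)$ real operations. The bound above then holds for the whole run with probability at least $1-\delta$.

## Appendix C. The Proof of Theorem 3

Signs in the profile are irrelevant, so we take its entries to be nonnegative. Collect the entries below one greedily into *groups* whose sums of squares lie in $[1,2)$. The remaining small entries have sum of squares below one. Each group, and each entry $b\ge1$, receives its own block of coordinates. We take $d$ large enough to hold all blocks and the remaining entries.

To *present* a vector $v$ means to offer two candidates with features $0$ and $v$, in this order. Unless stated otherwise, the second is the oracle. A linear learner then errs whenever $w^Tv\le0$.

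### C.1 Separable data

**Lemma 4** *There are $N\ge(\Lambda(a)-1)/2$ vectors $v_1,\dots,v_N$ of norm at most one such that, for every $\sigma\in\{\pm1\}^N$, some $u\in\mathcal U_d(a)$ satisfies $u^Tv_j=\sigma_j$ for all $j$.*

*Proof.* A group $g$ supplies one vector, $g/\|g\|_2^2$, and placing $\pm g$ in its block realizes either sign. The group contributes less than two to $\Lambda(a)$.

An entry $b\ge1$ supplies $r=\lfloor\log_2b^2\rfloor+1$ vectors. Index its block by the $2^{r-1}\le b^2$ strings $\tau\in\{\pm1\}^r$ with $\tau_1=1$. The $j$-th vector has entry $\tau_j/b$ at position $\tau$, so its norm is at most one. Placing the weight $\sigma_1b$ at position $\sigma_1\sigma$ realizes any $\sigma\in\{\pm1\}^r$. This entry contributes $\log(1+b^2)\le\log(1+2^r)\le2r$ to $\Lambda(a)$.

Summing over the blocks gives $\Lambda(a)\le2N+1$. ∎

*Proof of (a).* Present $v_1,\dots,v_N$, choosing each oracle by an independent fair coin. The learner makes $N/2$ mistakes in expectation. By Lemma 4, every outcome is separated by a member of $\mathcal U_d(a)$. Some outcome attains at least the average. ∎

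*Proof of (b).* For each group $g$, present whichever of $\pm g/\|g\|_2^2$ has a nonpositive inner product with the current $w$. This forces one mistake, and the corresponding choice of $\pm g$ has margin one.

For an entry $b\ge1$, start with a set $A$ of $n=\lfloor b\rfloor$ coordinates. Present $\sigma\mathbf 1_A/b$, with the sign $\sigma$ chosen to force a mistake. Then, while $|A|\ge2$, let $j\in A$ maximize $\sigma w^{(j)}$ for the current $w$. Present

$$v=\sigma\big(\mathbf 1_A-|A|e_j\big)/b$$

and delete $j$ from $A$. Before the deletion we have $w^Tv\le0$ and $\|v\|_2^2=|A|(|A|-1)/b^2\le1$.

Placing $\sigma b$ at the surviving coordinate gives margin one on all of these samples. The block thus forces $n\ge b/2$ mistakes. Summing over the blocks gives $H(a)\le2M+1$. ∎

### C.2 Inseparable data

In both constructions below, every sample is a mistake and every margin $u^Tz$ is at most one. Hence $M-L(u)$ equals the sum of the margins. Unused rounds are filled by presenting the zero vector and making the rejected candidate the oracle. Such rounds have margin zero.

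*Proof of (c).* We use an orthogonal strategy, as in Abernethy et al. (2008). Since $\Lambda(a)\ge5$, Lemma 4 gives $N\ge2$. Form $r=\min\{\lfloor N/2\rfloor,m\}\ge2\Lambda(a)/15$ disjoint pairs of its vectors. Spend $T=\lfloor m/r\rfloor\ge m/(2r)$ rounds on each pair $(v,v')$.

Maintain a vector $s\in\mathbb R^2$, initially zero. In each round, choose $\rho\perp s$ with $\|\rho\|_1=1$ and present $\rho_1v+\rho_2v'$. Make the rejected candidate the oracle. The oracle's feature difference is $\pm(\rho_1v+\rho_2v')$, and we add $\pm\rho$ to $s$ with the same sign.

Each round increases $\|s\|_2^2$ by at least $1/2$, so finally $\|s\|_1\ge\sqrt{T/2}$. By Lemma 4, choose $u$ so that, for every pair, $(u^Tv,u^Tv')$ is the sign vector of its final $s$. All margins lie in $[-1,1]$, and their sum is at least

$$r\sqrt{T/2}\ge\tfrac12\sqrt{rm}\ge\sqrt{m\Lambda(a)/30}.\qquad∎$$

*Proof of (d).* First consider one entry $b\ge2$. Let $n=\lfloor b\rfloor$, and play $T\ge n$ rounds on a block with $2n$ active coordinates and one idle coordinate.

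Given $w$, let $A$ consist of the $n$ active coordinates with the smallest $|w^{(l)}|$, and let $A'$ consist of the other $n$. Draw $j$ uniformly from $A$ and set

$$\rho_0=\tfrac12(\mathbf 1_A-ne_j),\qquad\rho=\rho_0-\frac{w^T\rho_0}{\|w_{A'}\|_1}\,\mathrm{sign}(w_{A'}),$$

with $0/0=0$. The fraction has absolute value at most one, since $\|\rho_0\|_1=n-1$ and the weights on $A'$ dominate those on $A$. It follows that

$$w^T\rho=0,\qquad-n\le\rho^{(l)}\le1,\qquad n^2/8\le\|\rho\|_2^2\le n^2.$$

Conditional on the past, we also have $E\rho=0$ and $E(\rho^{(l)})^2\le n$. Present $\rho/b$, which forces a mistake.

Let $s$ be the running sum of the vectors $\rho$. Each coordinate of $s$ is a martingale, with second moment at most $nt$ after $t$ rounds. By the inequality $4|xy^3|\le2x^2y^2+2y^4$, one round increases $E(s^{(l)})^4$ by at most $8nE(s^{(l)})^2+3n^3$.

Let $Y$ be a uniformly chosen active coordinate of the final $s$. Since $T\ge n$,

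$$EY=0,\qquad EY^2\ge nT/16,\qquad EY^4\le7n^2T^2.$$

Hölder's inequality then gives

$$EY_+=\tfrac12E|Y|\ge\frac{(EY^2)^{3/2}}{2(EY^4)^{1/2}}\ge\frac{\sqrt{nT}}{340}.$$

The idle coordinate ensures that $\max_ls^{(l)}\ge Y_+$. So for some outcome of the draws, placing $b$ at a maximizing coordinate gives margins that are at most one and sum to at least $\sqrt{nT}/340$.

We now combine the blocks. The entries below two contribute at most $3\Lambda(a)$ to $H(a)$. If they account for at least half of $H(a)$, then $\Lambda(a)\ge H(a)/6$, and (d) follows from (c).

Otherwise, let $W$ be the sum of $\lfloor b\rfloor$ over the entries $b\ge2$. Then $H(a)/4\le W\le m$. Treat these blocks one after another, giving $\lfloor m/W\rfloor\lfloor b\rfloor$ rounds to the entry $b$. The margins sum to at least

$$\frac{W\sqrt{\lfloor m/W\rfloor}}{340}\ge\frac{\sqrt{mH(a)/8}}{340}\ge10^{-3}\sqrt{mH(a)}.\qquad∎$$
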